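# Sparse SVM: The Exact Limiting Probability of a Dual Certificate of Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse support vector machine (SVM) of Zhou limits the number of support vectors by a cardinality constraint on the dual variable. Its η-stationary points are global minimizers once η reaches the penalty parameter $C$. We ask how often this certificate exists and how far duality can improve it. The certificate implies that the Boolean relaxation has no gap, and we find the limiting probability of that event. We take independent samples with a regular density, a fixed number $n$ of features, and a budget proportional to the sample size for which the limiting relaxed weight vector is nonzero. The probability then tends to $\det A/\det(A+B)$ for two explicit moment matrices. More generally, the number of ties left by the relaxation has limiting generating function $\det(A+zB)/\det(A+B)$. For an explicit uniform distribution, a $C$-stationary point exists with limiting probability $(3/4)^n$, while every fixed $\eta<C$ admits non-optimal stationary points with probability tending to one. For two symmetric Gaussian classes, the limiting probability of Zhou's certificate is zero, and that of a zero gap is positive but exponentially small in $n$.

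## 1 Introduction

A support vector machine fits a hyperplane $\langle w,x\rangle+b=0$ to samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]$. Its normal vector has the form $w=Q\alpha$ with $Q=[y_1x_1,\dots,y_mx_m]$, and the samples with $\alpha_i\ne0$ are the support vectors. To keep their number within a budget $s<m$, Zhou [1] proposed the model

$$
\min_{\alpha\in\mathbb R^m}\ D(\alpha):=\tfrac12\|Q\alpha\|^2+\sum_{i=1}^m\big(h(\alpha_i)-\alpha_i\big)\quad\text{s.t.}\quad\langle y,\alpha\rangle=0,\ \ \|\alpha\|_0\le s. \tag{1}
$$

Here $0<c<C$, and $h(v)$ equals $v^2/(2C)$ for $v\ge0$ and $v^2/(2c)$ for $v<0$.

A feasible $\alpha$ is *η-stationary* if, for some $b$, it is a nearest $s$-sparse vector to $\alpha-\eta(\nabla D(\alpha)+by)$. These are the points that the Newton method of [1] seeks. By [1, Theorem 2.4], every local minimizer is η-stationary for small η, and an η-stationary point with $\eta\ge C$ is a global minimizer.

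That theorem does not say whether a point with $\eta\ge C$ exists. Nor does it say whether a smaller constant or a sharper duality argument would certify more solutions. We answer these questions for random data with $m\gg n$.

### 1.1 Selective Literature Review

The notion of η-stationarity descends from Beck and Eldar [2]. For sparse SVMs, Zhang, Xiu and Qi [3] recently matched the local solutions of an $\ell_0$-penalized dual with those of the 0/1-loss SVM. That correspondence is local and does not address how often global optimality can be certified.

The closest work concerns convex relaxations. Pilanci, Wainwright and El Ghaoui [4] studied the Boolean relaxation of ridge-regularized sparse problems. They characterized its exactness and proved that it is exact with high probability in planted models with a strong signal. Bounds based on the Shapley–Folkman lemma [5], [6] limit the gap, and the number of fractional variables, in terms of the dimension of the coupling. For random integer linear programs, the typical size of the gap is bounded in [7], [8]. These results give bounds or sufficient conditions. We know of no earlier formula for the limiting probability of exactness, or for the law of the number of ties, in such a sparse problem.

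For (1), the relaxation minimizes an average top-$k$ loss [9]. Like the ν-SVM [10], this is known to become trivial when the budget is too small.

### 1.2 Methodology

Let $\ell(v)$ equal $Cv^2/2$ for $v\ge0$ and $cv^2/2$ for $v<0$. Write $\beta=(w;b)$ and

$$
a_i=y_i(x_i;1),\qquad u_i(\beta)=1-\langle a_i,\beta\rangle,\qquad L_i(\beta)=\ell(u_i(\beta)).
$$

For $|T|=s$, the function $F_T(\beta)=\frac12\|w\|^2+\sum_{i\in T}L_i(\beta)$ is strongly convex. Denote its minimizer by $\beta_T$. By the duality in [1, Theorem 2.1], the minimum of $D$ over feasible vectors supported in $T$ is $-F_T(\beta_T)$. It is attained only at the vector $\alpha^T$ with entries $\ell'(u_i(\beta_T))$ on $T$ and zero elsewhere.

Thus (1) amounts to $\max_T\min_\beta F_T(\beta)$. Exchanging the two operations gives a convex dual problem, with objective and gap

$$
\Phi_m(\beta):=\max_{|T|=s}F_T(\beta),\qquad \Gamma:=\min_\beta\Phi_m(\beta)-\max_{|T|=s}F_T(\beta_T)\ge0.
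$$

By the minimax theorem, $\min\Phi_m$ is also the value of the Boolean relaxation, which replaces $T$ by weights in $[0,1]$ summing to $s$. We will use the identity

$$
\Phi_m(\beta)=\min_\lambda\Psi_m(\beta,\lambda),\qquad \Psi_m(\beta,\lambda):=\tfrac12\|w\|^2+s\lambda+\sum_{i=1}^m(L_i(\beta)-\lambda)_+. \tag{2}
$$

Our approach is to subtract a linear term $\langle\xi,\beta\rangle$ from $\Phi_m$ and study the minimizer as a function of $\xi$. Each tie lowers the rank of its Jacobian by one. At large scales the map is nearly linear, so weak continuity of determinants fixes the frequency of each rank. We then show that the randomness of the sample can replace the averaging over $\xi$. The resulting polynomial is analogous to the Steiner formula for Hessian measures [11].

### 1.3 Contributions

The following results hold under Assumption 3.1, which fixes $n$, takes $s$ proportional to $m$, and requires a regular density and a nonzero limiting weight vector.

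C1) We find the limit law of the number of ties at the dual solution. It is a sum of $n+1$ independent Bernoulli variables. In particular, $\mathbb P(\Gamma=0)\to\det A/\det(A+B)$. This is a ceiling for every optimality condition that implies a zero gap.

C2) We compare the certificate of [1] with this ceiling. It has limiting probability zero if the residuals have mass in a certain negative interval. It attains the ceiling for bounded data whose residuals stay above that interval. In the latter case the constant $C$ cannot be lowered, although global minimizers are η-stationary up to $\eta=C-O(1/m)$.

C3) We evaluate the ceiling for a uniform and a Gaussian family. In both it decays exponentially in $n$.

### 1.4 Preliminaries

| Notation | Description |
|---|---|
| $d$ | $n+1$ |
| $a,\ u,\ L$ | $a_i,\ u_i,\ L_i$ for a generic sample $(x,y)$ |
| $\hat\beta=(\hat w;\hat b)$ | the unique minimizer of $\Phi_m$ |
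| top set at $\beta$ | a set of $s$ indices with the largest losses $L_i(\beta)$ |
| threshold at $\beta$ | a number between the $(s+1)$th and $s$th largest losses, inclusive |
| $K$ | a constant independent of $m$, which may change between lines |
| w.h.p. | with probability tending to one as $m\to\infty$ |

The thresholds are exactly the minimizers over $\lambda$ in (2). A sample is *undecided* at $\beta$ if it belongs to some top sets but not to all. The *number of ties* is zero if no sample is undecided, and is otherwise the number of undecided samples minus one. We write $J$ for the number of ties at $\hat\beta$.

### 1.5 Organization

Section 2 relates stationarity to the gap. Section 3 states the limit theorems, Section 4 evaluates them on examples, and Section 5 concludes. The theorems are proved in the appendix.

## 2 Optimality

We first express both notions through the residuals. Part b) below is the exactness criterion of [4] in the present setting.

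**Theorem 2.1.** For every dataset, the following hold.

a) The η-stationary points are the vectors $\alpha^T$, $|T|=s$, that satisfy
$$
\eta\,|u_j(\beta_T)|\le|\ell'(u_i(\beta_T))|\qquad\text{for all }i\in T,\ j\notin T. \tag{3}
$$

b) $\Gamma=0$ if and only if some $T$ is a top set at $\beta_T$. In that case $\beta_T=\hat\beta$ and $\alpha^T$ is a global minimizer of (1).

c) If (3) holds with $\eta\ge C$, then $T$ is a top set at $\beta_T$.

So the condition in b) extends the certificate of [1], and it is the most that this dual can certify. For small budgets even this condition fails.

**Theorem 2.2.** Let the samples be independent with a common density. Almost surely, $\Gamma>0$ whenever $1\le s\le\min_\beta\sum_i(u_i(\beta))_+$.

The right-hand side is at least the smallest number of training errors of a linear classifier. The question is therefore of interest only for budgets above that number.

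## 3 Limit Laws

### 3.1 The Duality Gap

For $\theta\in(0,1)$, the population version of (2) is the convex function

$$
\Psi(\beta,\lambda):=\theta\lambda+\mathbb E(L(\beta)-\lambda)_+ .
$$

**Assumption 3.1.** The parameters $n,c,C,\theta$ are fixed, $s=\lfloor\theta m\rfloor$, and the samples are independent with a fixed density $p(x,y)$. In addition:

A1) $p(x,y)\le Ke^{-\|x\|/K}$.

A2) $\Psi$ has a minimizer $\gamma^*=(\beta^*;\lambda^*)$ with $w^*\ne0$.

A3) With respect to surface measure $dS$ on $\mathcal H:=\{(x,y):L(\beta^*)=\lambda^*\}$, almost every point is a continuity point of $p$, and $\int_{\mathcal H}p\,dS>0$.

By A2), $L(\beta^*)$ has no atoms. Hence $\mathbb P(L(\beta^*)>\lambda^*)=\theta$ and $\lambda^*>0$. Put $t:=\sqrt{2\lambda^*/C}$. For each label, $\mathcal H$ consists of the two hyperplanes $u(\beta^*)=t$ and $u(\beta^*)=-t\sqrt{C/c}$.

With all quantities evaluated at $\beta^*$, and with $\nabla L=-\ell'(u)a$, define

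$$
d\nu:=\frac{p\,dS}{\|w^*\|\,|\ell'(u)|},\qquad \rho:=\nu(\mathcal H),\qquad \bar g:=\frac1\rho\int_{\mathcal H}\nabla L\,d\nu,
$$

$$
A:=\mathbb E\big[\ell''(u)\,aa^\top\,\mathbf 1\{L>\lambda^*\}\big],\qquad B:=\int_{\mathcal H}(\nabla L-\bar g)(\nabla L-\bar g)^\top d\nu .
$$

Here $\rho$ is the density of the loss at the threshold. The matrix $A$ is the curvature contributed by the selected samples, and it is positive definite because $x$ has a density. The matrix $B$ is $\rho$ times the covariance of the gradient of a sample on the threshold.

**Theorem 3.1.** Under Assumption 3.1, for every $z\in[0,1]$,

$$
\lim_{m\to\infty}\mathbb E\,z^{J}=\frac{\det(A+zB)}{\det(A+B)} .
$$

Equivalently, $J$ converges in law to a sum of independent Bernoulli variables with means $\kappa_j/(1+\kappa_j)$, where $\kappa_1,\dots,\kappa_d$ are the eigenvalues of $A^{-1}B$. Moreover,

$$
\lim_{m\to\infty}\mathbb P(\Gamma=0)=P_*:=\frac{\det A}{\det(A+B)} .
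$$

**Remark 3.1.** On a hyperplane of positive ν-measure, $\nabla L$ varies in $n-1$ independent directions. Thus $\operatorname{rank}B\ge n-1$, and $0<P_*<1$ whenever $n\ge2$. Larger samples do not drive the probability of exactness to either zero or one.

### 3.2 η-Stationary Points

We now return to the certificate of [1].

**Theorem 3.2.** Suppose that Assumption 3.1 holds. Let $\mathcal C_m$ be the event that (1) has an η-stationary point for some $\eta\ge C$.

a) $\limsup\mathbb P(\mathcal C_m)\le P_*$.

b) If $\mathbb P(-Ct/c<u(\beta^*)<-t)>0$, then $\mathbb P(\mathcal C_m)\to0$.

c) If $x$ is bounded and $\operatorname{ess\,inf}u(\beta^*)>-t$, then:

- i) for each $\tau\ge0$, the probability that a $C(1+\tau/m)$-stationary point exists tends to $P_*e^{-2\lambda^*\rho\tau}$;
- ii) there is a constant $K$ such that, w.h.p., every global minimizer is η-stationary for all $0<\eta\le C-K/m$;
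- iii) for each fixed $\eta\in(0,C)$, w.h.p. some η-stationary point is not a global minimizer.

In case c), the necessary condition and the sufficient condition for global optimality differ by only $O(1/m)$ in η. Yet the global minimizers fall between them with limiting probability $1-P_*$.

**Remark 3.2.** By [1, Theorem 2.3], the residual of the Newton method vanishes only at η-stationary points. Suppose the method is run with $\eta\ge C$ in order to guarantee a global solution. With probability at least $1-P_*-o(1)$, it cannot reach zero residual from any starting point.

## 4 Examples

In both examples, $y$ is uniform on $\{-1,1\}$ and independent of $yx$. The coordinates of $a=(yx;y)$ are independent, and all but the first, denoted $\chi$, are symmetric.

Suppose that $\beta^*=(\omega,0,\dots,0)$. Then $u=1-\omega\chi$, and both $A$ and $B$ are diagonal. Let $f$ be the density of $u$ and put $t'=t\sqrt{C/c}$. The last $n$ eigenvalues of $A^{-1}B$ all equal

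$$
\kappa=\frac{Ct\,f(t)+ct'f(-t')}{C\,\mathbb P(u>t)+c\,\mathbb P(u<-t')} . \tag{4}
$$

**Example 4.1 (Uniform data).** Let $yx$ be uniform on $[-1,3]\times[-1,1]^{n-1}$, and let $\theta=5/8$. Take $\omega=3/7$, $t=5/14$ and $\lambda^*=Ct^2/2$.

Since $u\ge-2/7>-t$, we have $\{L>\lambda^*\}=\{\chi<3/2\}$, which has probability $5/8$. Also

$$
\int_{-1}^{3/2}\Big(1-\frac37v\Big)v\,dv=\frac58-\frac37\cdot\frac{35}{24}=0 .
$$

Hence $\nabla\Psi(\gamma^*)=0$, and Assumption 3.1 and the conditions of Theorem 3.2 c) hold.

The first coordinate of $\nabla L$ is constant ν-almost everywhere, so the first eigenvalue is zero. As $f(t)=7/12$, formula (4) gives $\kappa=1/3$. Therefore, for all $0<c<C$,

$$
J\ \Rightarrow\ \mathrm{Binomial}(n,1/4),\qquad \mathbb P(\text{a }C\text{-stationary point exists})\to(3/4)^n .
$$

**Example 4.2 (Gaussian data).** Let $yx\sim N(\mu,\Sigma)$ with $\Sigma\succ0$, and put $\Delta=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. Assume that

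$$
\theta\Delta>\varphi(q_\theta), \tag{5}
$$

where $\varphi$ is the standard normal density and $q_\theta$ its θ-quantile. The distribution in [1, Example 4.1] has $\Delta^2=4.25$ and satisfies (5) for $\theta\ge0.06$.

An invertible linear change of $x$ transforms $A$ and $B$ by the same congruence. To compute the limits we may therefore take $\Sigma=I$ and $\mu=\Delta e_1$.

The function $\Phi(\beta)=\min_\lambda\Psi(\beta,\lambda)$ is convex and coercive, and it is invariant under sign changes of the last $n$ coordinates. So it has a minimizer $\omega e_1$. It also equals the maximum of $\mathbb E[L(\beta)\mathbf 1_E]$ over events $E$ of probability θ. Since $\ell(v)\le Cv^2/2$, for $\delta>0$ we obtain

$$
\Phi(\delta e_1)\le\Phi(0)-C\delta\big(\theta\Delta-\varphi(q_\theta)\big)+O(\delta^2).
$$

Thus $\omega\ne0$ by (5), and Assumption 3.1 holds.

Neither $\kappa>0$ nor the first eigenvalue $\kappa_1$ depends on $n$ for fixed $\Delta$. Theorems 3.1 and 3.2 b) give

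$$
\mathbb P(\Gamma=0)\to\frac1{(1+\kappa_1)(1+\kappa)^{n}},\qquad\mathbb P(\mathcal C_m)\to0 .
$$

Here Theorem 2.1 b) strictly improves the certificate of [1], but only by a probability exponentially small in $n$.

## 5 Conclusion

Under Assumption 3.1, the limiting probability that convex duality certifies a solution of the sparse SVM is a ratio of two determinants. The certificate of [1] attains this value for some distributions and has limiting probability zero for others. These results concern the Boolean relaxation, and they do not restrict stronger relaxations or branching. We leave open the case in which $n$ grows with $m$.

## Appendix: Proofs of All Theorems

We use three published results.

- **(T1)** [12] If random convex functions on a Euclidean space converge pointwise in probability to a deterministic function, then they converge in probability uniformly on compact sets.
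- **(T2)** [13, §8.2.4] If uniformly Lipschitz maps $M_m$ from a ball in $\mathbb R^d$ to $\mathbb R^d$ converge uniformly to $M$, then $\int\det\nabla M_m\to\int\det\nabla M$.
- **(T3)** (Prokhorov; see [14]) Let $Z_k$ be the sum of $k$ independent, identically distributed, centered, square-integrable vectors. If some $Z_k$ has a density, then $Z_k/\sqrt k$ converges in total variation to a nondegenerate Gaussian vector.

### Proof of Theorem 2.1

a) Put $w=Q\alpha$ and $g=\nabla D(\alpha)+by$, so that $g_i=h'(\alpha_i)-u_i(\beta)$. By [1, Theorem 2.3], stationarity means that

$$
g_T=0,\qquad\alpha_{[m]\setminus T}=0,\qquad\langle y,\alpha\rangle=0
$$

for a set $T$ indexing $s$ largest entries of $|\alpha-\eta g|$. The functions $h'$ and $\ell'$ are mutually inverse. So these equations say that $\alpha_i=\ell'(u_i(\beta))$ on $T$ and $\nabla F_T(\beta)=0$. The requirement on $T$ is then (3).

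b) For every $T$ we have $F_T(\beta_T)\le F_T(\hat\beta)\le\Phi_m(\hat\beta)$. If $\Gamma=0$, both are equalities for some $T$. Then $\beta_T=\hat\beta$ and $T$ is a top set there.

Conversely, if $T$ is a top set at $\beta_T$, then $F_T(\beta_T)=\Phi_m(\beta_T)\ge\Phi_m(\hat\beta)$. This forces both equalities, so $\Gamma=0$ and $T$ is optimal.

c) Let $t_T=\min_{i\in T}|\ell'(u_i(\beta_T))|/C$. At $\beta_T$, for $i\in T$ and $j\notin T$,

$$
L_j\le\frac{Cu_j^2}2\le\frac{Ct_T^2}2\le\frac{\ell'(u_i)^2}{2C}\le L_i . \tag{6}
$$

∎

### Proof of Theorem 2.2

For any $\beta$, the sum of the $s$ largest numbers $-\langle a_i,\beta\rangle$ equals

$$
\min_v\Big\{\sum_i(v-\langle a_i,\beta\rangle)_+-sv\Big\}.
$$

The expression in braces is nonnegative for $v\le0$. For $v>0$ it equals $v\big(\sum_i(u_i(\beta/v))_+-s\big)$, which is nonnegative by hypothesis.

Convexity gives $L_i(\beta)\ge C/2-C\langle a_i,\beta\rangle$. Hence $\Phi_m(\beta)\ge sC/2=\Phi_m(0)$, and $\hat\beta=0$. If $\Gamma=0$, then $\nabla F_T(0)=0$ for some $T$, so $\sum_{i\in T}y_ix_i=0$. This has probability zero. ∎

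### Three Lemmas for Theorem 3.1

For a sample with $u_i(\beta)\neq 0$, put $\sigma_i=\sqrt C$ if $u_i(\beta)>0$ and $\sigma_i=-\sqrt c$ otherwise. Then $\sigma_iu_i(\beta)=\sqrt{2L_i(\beta)}$.

**Lemma A.1.** Almost surely, the following hold.

a) For all $\beta$ with $w\ne0$ and all $\lambda>0$, the vectors $\sigma_ia_i$ with $L_i(\beta)=\lambda$ are affinely independent. In particular, there are at most $d+1$ of them.

b) If $T$ is a top set at $\beta_T$ and $w_T\ne0$, then it is the only top set there. Consequently, if $\hat w\ne0$, then $\Gamma=0$ if and only if $J=0$.

*Proof.* a) Condition on the labels. For each index set $I$ and each choice of $(\sigma_i)_{i\in I}$, let

$$
V=\Big\{v\in\mathbb R^I:\ \sum v_i=\sum v_i\sigma_i=\sum v_i\sigma_iy_i=0\Big\},\qquad Pv=\sum v_i\sigma_iy_ix_i .
$$

There are finitely many choices, and the $x_i$ are independent with densities. So almost surely every map $P:V\to\mathbb R^n$ has rank $\min\{n,\dim V\}$.

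Now suppose that $\sigma_i(1-\langle a_i,\beta\rangle)=\sqrt{2\lambda}$ for $i\in I$. Suppose also that $\sum v_i\sigma_ia_i=0$ and $\sum v_i=0$ for some $v\ne0$. Summing the equations with weights $v_i$ gives $\sum v_i\sigma_i=0$. So $v\in V$ and $Pv=0$, which forces $P$ to be onto. Summing with arbitrary weights $v'\in V$ gives $\langle w,Pv'\rangle=0$. Hence $w=0$, a contradiction.

b) Fix $T$ and condition on its samples. If $w_T\ne0$, then each $L_j(\beta_T)$ with $j\notin T$ has no atoms. It therefore differs almost surely from every loss in $T$. With Theorem 2.1 b), this shows that $\Gamma=0$ implies $J=0$.

If $J=0$, then $\Phi_m=F_T$ near $\hat\beta$ for the unique top set $T$. Hence $\beta_T=\hat\beta$ and $\Gamma=0$. ∎

For $\xi\in\mathbb R^d$, let $\hat\beta(\xi)$ minimize $\Phi_m(\beta)-\langle\xi,\beta\rangle$. Let $\hat\lambda(\xi)$ be any threshold at that point, and let $J(\xi)$ be the number of ties there.

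**Lemma A.2.** Under Assumption 3.1, the following hold.

a) Uniformly over $\|\xi\|\le\sqrt m$ and over the choice of threshold,
$$
(\hat\beta(\xi);\hat\lambda(\xi))=\gamma^*+O_P(m^{-1/2}),\qquad \hat\beta(\xi)-\hat\beta(0)=\tfrac1m(A+B)^{-1}\xi+o_P(m^{-1/2}).
$$

b) Let $\delta_m\to0$. Then $\nabla^2F_T(\beta)/m\to A$ in probability, uniformly over $\|(\beta;\lambda)-\gamma^*\|\le\delta_m$ and over all $T$ with
$$
\{i:L_i(\beta)>\lambda+\delta_m\}\subseteq T\subseteq\{i:L_i(\beta)\ge\lambda-\delta_m\}.
$$

*Proof.* a) Near $\gamma^*$ we have $\nabla\Psi=(0;\theta)+\mathbb E[(\nabla L;-1)\mathbf 1\{L>\lambda\}]$. Choose coordinates in which $w^*$ is parallel to $e_1$, and fix $y$ and the last $n-1$ coordinates of $x$. The set $\{L>\lambda\}$ is then a union of two half-lines whose endpoints depend smoothly on $(\beta;\lambda)$.

By A3), the integral over these half-lines is differentiable at $\gamma^*$ for almost every value of the fixed coordinates. By A1), its difference quotients are dominated. Differentiating under the integral gives

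$$
\nabla^2\Psi(\gamma^*)=\begin{bmatrix}A&0\\0&0\end{bmatrix}+\int_{\mathcal H}\begin{bmatrix}\nabla L\\-1\end{bmatrix}\begin{bmatrix}\nabla L\\-1\end{bmatrix}^\top d\nu .
$$

The last diagonal entry is $\rho>0$, and its Schur complement is $A+B$. So the matrix is positive definite, and the upper left block of its inverse is $(A+B)^{-1}$.

Let $\psi_i=\theta\lambda+(L_i-\lambda)_+$. This function is almost surely differentiable at $\gamma^*$, and it has a square-integrable local Lipschitz constant. Its gradient at $\gamma^*$ has mean zero, so $S_m:=m^{-1/2}\sum_i\nabla\psi_i(\gamma^*)=O_P(1)$. For fixed $v$,

$$
\Psi_m(\gamma^*+v/\sqrt m)-\Psi_m(\gamma^*)-\langle S_m,v\rangle\ \to\ \tfrac12v^\top\nabla^2\Psi(\gamma^*)v
$$

in probability. Indeed, the mean converges by Taylor's formula, and the variance tends to zero by dominated convergence. The terms $\|w\|^2/2$ and $(s-\theta m)\lambda$ contribute $O(m^{-1/2})$. By (T1), the convergence is uniform on compact sets.

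After the linear term in $\xi$ is included, the approximating quadratic has minimizer

$$
v_\xi=\nabla^2\Psi(\gamma^*)^{-1}\big((\xi/\sqrt m;0)-S_m\big),
$$

which is $O_P(1)$ uniformly in $\xi$. On a sphere of fixed radius about $v_\xi$, the quadratic exceeds its minimum by a fixed positive amount. W.h.p. this is more than twice the approximation error. Convexity then puts every true minimizer inside that sphere, for all $\|\xi\|\le\sqrt m$ at once. This proves a).

b) Fix $\delta>0$. For large $m$, the term $\mathbf 1\{i\in T\}\ell''(u_i(\beta))$ can differ from $\mathbf 1\{L_i(\beta^*)>\lambda^*\}\ell''(u_i(\beta^*))$ only if

$$
|L_i(\beta^*)-\lambda^*|\le\delta\|a_i\|^2\qquad\text{or}\qquad|u_i(\beta^*)|\le\delta\|a_i\| .
$$

The expectation of $\|a_i\|^2$ over this event tends to zero with $\delta$. The law of large numbers finishes the proof. ∎

The last lemma is a simple case of known results on images of measures [15].

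**Lemma A.3.** Let $X$ have a density on a bounded open set $O$. Let $G:O\to\mathbb R^d$ be smooth, with derivative of rank $d$ almost everywhere. The total variation distance between the laws of $G(X)+e(X)$ and $G(X)$ tends to zero as $\|e\|_\infty+\operatorname{Lip}(e)\to0$.

*Proof.* Up to an arbitrarily small error in total variation, the law of $X$ is a finite mixture of continuous densities, each compactly supported in a chart whose first $d$ coordinates are $v=G(X)$. Work in one chart and fix the remaining coordinates.

Put $\delta=\|e\|_\infty+\operatorname{Lip}(e)$. After a bounded Lipschitz extension of $e$ from the compact support, the map $v\mapsto v+e$ is a bi-Lipschitz bijection of $\mathbb R^d$ for small δ. It moves points by $O(\delta)$ and has Jacobian determinant $1+O(\delta)$. By the change of variables formula, the image density converges in $L^1$ to the original one. ∎

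### Proof of Theorem 3.1

Choose $\varepsilon=\varepsilon_m\to0$ with $\varepsilon m\to\infty$, and put $r=\varepsilon\sqrt m$. By Lemma A.2 a), if ε decreases slowly enough, the maps

$$
M_m(v):=\frac mr\big(\hat\beta(rv)-\hat\beta(0)\big)
$$

converge in probability to $v\mapsto(A+B)^{-1}v$, uniformly on the unit ball $\mathbb B$.

**Step 1: the formula holds on average over ξ.** The map $\hat\beta(\cdot)$ is Lipschitz because $\Phi_m$ is strongly convex. W.h.p. its $w$-part is nonzero and all its thresholds are positive for $\|\xi\|\le r$.

Partition this ball into finitely many measurable pieces, according to the top sets and the signs of the residuals at $\hat\beta(\xi)$. On one piece, let $T$ be a top set and $I$ the set of undecided samples. Define

$$
\mathcal M=\{\beta:\ \sigma_iu_i(\beta)=\sigma_ju_j(\beta)\ \text{for all }i,j\in I\}.
$$

By Lemma A.1 a), this affine subspace has codimension $J(\xi)$.

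Near $\hat\beta(\xi)$ we have $\Phi_m=F_T$ on $\mathcal M$. Moreover, $F_T$ agrees there with a quadratic that depends only on the piece. Let $H$ be its Hessian. Then $\hat\beta(\xi)$ minimizes this quadratic minus $\langle\xi,\beta\rangle$ over $\mathcal M$. So on the piece, $\hat\beta(\cdot)$ agrees with an affine map, and almost everywhere on it

$$
\nabla\hat\beta(\xi)=H^{-1/2}\,\Pi\,H^{-1/2},
$$

where $\Pi$ is an orthogonal projection of rank $d-J(\xi)$.

By Lemma A.2 b), $H/m\to A$ in probability, uniformly over the pieces. Hence the maps $M_m$ are uniformly Lipschitz w.h.p. Since $\det(zI+(1-z)\Pi)=z^{J(\xi)}$, we also have

$$
\det\big(zI+(1-z)A\nabla M_m(v)\big)=z^{J(rv)}+o_P(1),
$$

uniformly for almost every $v\in\mathbb B$.

Apply (T2) to the maps $v\mapsto zv+(1-z)AM_m(v)$, along subsequences on which these convergences are almost sure. Taking expectations by bounded convergence, we obtain

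$$
\frac1{|\mathbb B|}\int_{\mathbb B}\mathbb E\,z^{J(rv)}\,dv\ \to\ \det\big(zI+(1-z)A(A+B)^{-1}\big)=\frac{\det(A+zB)}{\det(A+B)} . \tag{7}
$$

It remains to show that, for every deterministic sequence with $\|\xi_m\|\le r$,

$$
\mathbb E\,z^{J(\xi_m)}-\mathbb E\,z^{J(0)}\to0 . \tag{8}
$$

**Step 2: a small part of the sample acts as a linear term.** Choose a label $y_0$ and an open ball $U$ such that $U\times\{y_0\}$ has positive probability and $L(\beta^*)>\lambda^*$ on its closure. The residual has a constant sign there. So for $\beta$ near $\beta^*$, the loss of such a sample equals the quadratic $q(\beta)=Wu(\beta)^2/2$, with a fixed $W\in\{c,C\}$.

Mark the first $k=\lceil\varepsilon m\rceil$ samples that fall in $U\times\{y_0\}$. They exist w.h.p. Let $\mathcal D$ consist of the marked indices and all unmarked samples. Given $\mathcal D$, the marked samples are independent, each with the law of a sample conditioned on $U\times\{y_0\}$. Let $\bar q$ be the mean of $q$ under that law. It is a strongly convex quadratic. Define

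$$
\Phi^\circ(\beta)=\tfrac12\|w\|^2+k\bar q(\beta)+\big(\text{the sum of the }s-k\text{ largest unmarked losses}\big).
$$

Let $\beta^\circ(\zeta)$ minimize $\Phi^\circ(\beta)-\langle\zeta,\beta\rangle$. Let $J^\circ(\zeta)$ be the number of ties there among the unmarked samples, with budget $s-k$. Both functions depend only on $\mathcal D$. By strong convexity, $\beta^\circ$ is $(K/k)$-Lipschitz.

Write

$$
\sum_{i\text{ marked}}\nabla(q_i-\bar q)(\beta)=Z+Y(\beta-\beta^*).
$$

The vector $Z$ and the matrix $Y$ are each a sum of $k$ bounded, centered, independent terms.

By Lemma A.2 a), w.h.p. every marked loss at $\hat\beta(\xi_m)$ is strictly above every threshold. Then $\Phi_m=\Phi^\circ+\sum_{i\text{ marked}}(q_i-\bar q)$ near that point. Consequently $\hat\beta(\xi_m)=\beta^\circ(\zeta)$ and $J(\xi_m)=J^\circ(\zeta)$ for a vector ζ satisfying

$$
\zeta=\xi_m-Z-Y(\beta^\circ(\zeta)-\beta^*). \tag{9}
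$$

**Step 3: the last term of (9) is negligible in total variation.** Let $X\in U^2$ consist of the first two marked feature vectors. Split $Z=Z'(X)+Z''$ accordingly, and put

$$
\zeta_0=\xi_m-Z'',\qquad \bar Y=\sup_{X\in U^2}\|Y\|=O_P(\sqrt k).
$$

Neither quantity depends on $X$. The last term of (9) is $O_P(\sqrt{k/m})$, so $\zeta-\zeta_0=O_P(1)$. It follows that

$$
\beta^\circ(\zeta_0)-\beta^*=O_P(m^{-1/2}+k^{-1})=o_P(k^{-1/2}). \tag{10}
$$

Condition on everything except $X$. W.h.p. $K\bar Y/k<1/2$, and then the right side of (9) is a contraction in ζ for every $X$. Write its unique fixed point as

$$
\zeta(X)=\zeta_0-Z'(X)+e(X).
$$

The function $Z'$ is bounded, and $Z'$ and $Y$ are $K$-Lipschitz in $X$. Therefore

$$
\|e(X)\|\le\bar Y\Big(\|\beta^\circ(\zeta_0)-\beta^*\|+\frac Kk\big(1+\|e(X)\|\big)\Big),
$$

$$
\|e(X)-e(X')\|\le K\|X-X'\|\sup_{U^2}\|\beta^\circ(\zeta(\cdot))-\beta^*\|+\frac{K\bar Y}k\big(\|X-X'\|+\|e(X)-e(X')\|\big).
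$$

Together with (10), these give $\|e\|_\infty+\operatorname{Lip}(e)=o_P(1)$.

We check that the derivative of $Z'$ has rank $d$ almost everywhere. Up to a constant factor and a shift, one sample contributes $u\cdot(x;1)$, where $u=1-y_0(\langle w^*,x\rangle+b^*)\ne0$. A vector $(v;v_0)$ orthogonal to the range of the $x$-derivative satisfies

$$
uv=y_0(\langle v,x\rangle+v_0)\,w^*.
$$

Thus $v=\vartheta w^*$ for a scalar ϑ, and

$$
2\vartheta y_0\langle w^*,x\rangle=\vartheta(1-y_0b^*)-y_0v_0 .
$$

If this holds at two points with different values of $\langle w^*,x\rangle$, then $\vartheta=v_0=0$. This proves the rank claim.

By Lemma A.3, the conditional laws of $\zeta(X)$ and of $\zeta_0-Z'(X)=\xi_m-Z$ are $o_P(1)$ apart in total variation. Since the function $J^\circ$ is fixed by the conditioning,

$$
\mathbb E\,z^{J(\xi_m)}=\mathbb E\,z^{J^\circ(\xi_m-Z)}+o(1). \tag{11}
$$

**Step 4: conclusion.** The rank claim also shows that $Z'(X)$ has a density. Moreover, $Z$ is independent of $\mathcal D$, and $\|\xi_m\|/\sqrt k\le\sqrt\varepsilon\to0$. By (T3), the laws of $\xi_m-Z$ and $-Z$ are $o(1)$ apart in total variation. Comparing (11) with the same identity for $\xi_m=0$ proves (8).

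Since the sequence $\xi_m$ was arbitrary, (8) holds uniformly over $\|\xi\|\le r$. Combining it with (7) gives the generating function, which factors as $\prod_j(1+z\kappa_j)/(1+\kappa_j)$. The case $z=0$ and Lemma A.1 b) give $\mathbb P(\Gamma=0)\to P_*$. ∎

### Proof of Theorem 3.2

a) This follows from Theorems 2.1 and 3.1.

b) Suppose that (3) holds with $\eta\ge C$. Then $\beta_T=\hat\beta$, and $Ct_T^2/2$ is a threshold by (6). Lemma A.2 a) gives $\beta_T=\beta^*+o_P(1)$ and $t_T=t+o_P(1)$.

Every sample satisfies either $|u_i(\beta_T)|\le t_T$ or $|\ell'(u_i(\beta_T))|\ge Ct_T$. So no residual lies in $(-Ct_T/c,-t_T)$. By hypothesis, some bounded set of positive probability has $u(\beta^*)$ in a compact subinterval of $(-Ct/c,-t)$. W.h.p. it contains a sample, which is a contradiction.

c) i) Let $E_T(\tau)$ be the event that all residuals $u_i(\beta_T)$ with $i\in T$ are positive, that

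$$
\|\beta_T-\beta^*\|+|t_T-t|\le m^{-1/3},
$$

and that $u_j(\beta_T)\le t_T/(1+\tau/m)$ for all $j\notin T$.

For β near $\beta^*$, all residuals exceed $-t$ by a fixed amount. So for large $m$, the event $E_T(\tau)$ implies (3) with $\eta=C(1+\tau/m)$. Conversely, by Theorem 2.1 and Lemma A.2 a), w.h.p. every $T$ satisfying (3) with this η satisfies $E_T(\tau)$. In the same way, w.h.p. $\Gamma=0$ if and only if some $E_T(0)$ occurs.

By Lemma A.1 b), the events $E_T(0)$ are almost surely disjoint. Hence $\sum_T\mathbb P(E_T(0))\to P_*$, and we must find the limit of $\sum_T\mathbb P(E_T(\tau))$.

Condition on the samples in $T$, and let $G$ be the distribution function of $u(\beta_T)$ for a fresh sample. The ratio of the conditional probabilities of $E_T(\tau)$ and $E_T(0)$, when the latter is nonzero, is

$$
\left(\frac{G\big(t_T/(1+\tau/m)\big)}{G(t_T)}\right)^{m-s}.
$$

Here $G(t_T)\to1-\theta$ uniformly. By A1), A3) and dominated convergence, the density of $G$ between the two arguments tends uniformly to $Ct\rho$. The ratio therefore tends uniformly to $e^{-Ct^2\rho\tau}=e^{-2\lambda^*\rho\tau}$.

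ii) All statements below hold w.h.p. Let $T$ be a top set at $\hat\beta$, and let $\hat\lambda$ be a threshold there. Optimality of $\hat\beta$ means that zero is a convex combination of the gradients $\nabla F_{T'}(\hat\beta)$ over the top sets $T'$. By Lemma A.1 a), these sets differ from $T$ in at most $d+1$ samples. Since $x$ is bounded, $\|\nabla F_T(\hat\beta)\|\le K$.

For any set $S$ covered by Lemma A.2 b), $F_S$ is $(m/K)$-strongly convex, because its Hessian is at least $(c/C)\nabla^2F_S(\hat\beta)$ wherever it exists. Taking $S=T$ gives

$$
\Gamma\le F_T(\hat\beta)-F_T(\beta_T)\le K/m .
$$

Every global minimizer has the form $\alpha^S$ for an optimal set $S$. For such a set,

$$
\Gamma=\sum_{i\in S}(\hat\lambda-L_i(\hat\beta))_++\sum_{j\notin S}(L_j(\hat\beta)-\hat\lambda)_++\big(F_S(\hat\beta)-F_S(\beta_S)\big).
$$

Each term is nonnegative and hence at most $K/m$. The first two terms show that Lemma A.2 b) covers $S$. The third then gives $\|\beta_S-\hat\beta\|\le K/m$.

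Put $\hat t=(2\hat\lambda/C)^{1/2}$. Using the lower bound on the residuals once more, we obtain

$$
u_i(\beta_S)\ge\hat t-K/m\quad(i\in S),\qquad|u_j(\beta_S)|\le\hat t+K/m\quad(j\notin S).
$$

Thus (3) holds for all $\eta\le C-K/m$, with a larger $K$.

iii) Choose $\delta>0$ small enough that $\eta(t+3\delta)<C(t-3\delta)$ and that $u(\beta^*)$ has positive density on $(t-3\delta,t+3\delta)$. With $T$ as in ii), w.h.p. there are $i\in T$ and $j\notin T$ such that

$$
u_i(\hat\beta)\in(t+\delta,t+2\delta),\qquad u_j(\hat\beta)\in(t-2\delta,t-\delta).
$$

Let $S$ be obtained from $T$ by replacing $i$ with $j$. This changes the gradient and the Hessian at $\hat\beta$ by $O(1)$, so $\|\beta_S-\hat\beta\|\le K/m$.

At $\beta_S$, the residuals in $S$ are at least $t-3\delta$, and the others are at most $t+3\delta$ in absolute value. Hence $\alpha^S$ is η-stationary. On the other hand,

$$
F_S(\beta_S)\le F_S(\hat\beta)\le\Phi_m(\hat\beta)-2Ct\delta<\Phi_m(\hat\beta)-\Gamma
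$$

for large $m$. So $\alpha^S$ is not a global minimizer. ∎
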